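\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\db}{\bar d}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Convergence Proof for Variance-Reduced\\ Stochastic Particle-Optimization Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic particle-optimization sampling (SPOS) moves a set of particles by a Langevin step together with a Stein variational step. Zhang, Zhao and Chen gave 2-Wasserstein bounds for its variance-reduced versions SAGA-POS, SVRG-POS and SVRG-POS$^+$. They derived them from a propagation-of-chaos theorem, three theorems on variance-reduced Langevin dynamics, and an additional assumption. We give a short proof that uses none of these. It couples the particles directly to independent stationary Langevin diffusions and sums a single energy inequality. The original hypotheses contradict one another, so the theorems as printed hold vacuously. We therefore work under consistent hypotheses, which admit unbounded gradients and RBF kernels of every bandwidth. The main bound, for SAGA-POS, is obtained on its whole range of step sizes and with smaller numerical constants, after two normalizations are corrected; we show that both corrections are needed. The same argument gives the SVRG bounds, with further adjustments that we specify.
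\end{abstract}

\tableofcontents

\section{Introduction}

Bayesian inference on large datasets relies on samplers that need only gradients of the log-posterior. Two standard ones are stochastic gradient Langevin dynamics (SGLD) \cite{WT} and Stein variational gradient descent (SVGD) \cite{LW}. They were placed in a common framework in \cite{CZW}, and their combination, stochastic particle-optimization sampling (SPOS), was analyzed in \cite{SPOS}. The long-time behavior of such noisy SVGD systems has since been studied in \cite{PBS} and, quantitatively, by Banerjee and Kim \cite{BK}. Following \cite{BBG}, the latter compare the particles with the product of copies of the target in relative entropy. They need no smallness of the interaction, but work in continuous time with exact gradients.

A separate line of work concerns the noise caused by minibatches. The estimators SAGA \cite{SAGA} and SVRG \cite{SVRG} were brought into SGLD by Dubey et al.\ \cite{Dubey}. Wasserstein bounds were proved by Chatterji et al.\ \cite{Chat}, using Lyapunov functions adapted to each estimator, and by Zou, Xu and Gu \cite{ZXG} for a subsampled variant. A common treatment of stored gradients as delayed gradients appears in \cite{AGLD} for sampling and in \cite{ZHM} for optimization. SVRG for mean-field Langevin dynamics is analyzed in \cite{SWN}. All these results concern gradient drifts, and the SPOS drift is in general not a gradient.

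Zhang, Zhao and Chen \cite{ZZC} joined the two lines. Their argument, the only one we know for their bounds, has four stages. It stacks the $M$ particles into one vector and estimates the stacked drift and its Jacobian. It invokes \cite{Chat,ZXG} to compare the algorithm with the invariant law of the interacting diffusion. It passes to one particle through an assumed inequality, which produces a factor $M^{-\alpha}$. Finally, it invokes propagation of chaos from \cite{SPOS} to reach the target.

In this paper we replace all four stages by one coupling, with $M$ \emph{independent} Langevin diffusions started from the target. Two observations make this work.
\begin{itemize}
\item By Stein's identity the interaction is $O(M^{-1/2})$ on an independent sample from the target. It is thus a small error term, and we never need the interacting diffusion, its invariant law, its mean-field limit, or the Jacobian of its drift.
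\item The error of a stored gradient is controlled by the distance traveled since it was stored. Apart from the motion of the diffusions, this is a sum of increments of the coupling error. The energy inequality already controls those increments, so no Lyapunov function for the gradient table is needed.
\end{itemize}
The resulting discretization error does not depend on $M$, and the exponent $\alpha>0$ then follows from $e^x\ge 1+x$.

The statements of \cite{ZZC} need some repair before they say anything: they assume a gradient that is both bounded and strongly monotone on $\R^d$. Remark~\ref{rem:hyp} disposes of the literal statements in one line. Our contribution is the proof under consistent hypotheses, and Remarks~\ref{rem:hyp} and \ref{rem:diff} list the differences from the printed versions.

\section{Preliminaries}

\subsection{Stochastic gradient MCMC}

The target is $\mu^*\propto e^{-U}$ on $\R^d$, where $U=\sum_{j=1}^N U_j$ has one term for each data point. Write $F_j=\nabla U_j$ and $F=\nabla U$. SGLD is the Euler scheme, with $F$ estimated from a minibatch, for
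\begin{equation}\label{eq:LD}
\dd Y_t=-\beta^{-1}F(Y_t)\,\dd t+\sqrt{2\beta^{-1}}\,\dd W_t .
\end{equation}
Besides It\^o's formula, we use two textbook facts. First, when $F$ is Lipschitz, the solution of \eqref{eq:LD} with $Y_0\sim\mu^*$ is stationary, and its law on any time interval is invariant under time reversal \cite{BGL}. Second, the gradient $g$ of a convex function, if $L$-Lipschitz, is cocoercive \cite[Theorem 2.1.5]{Nes}:
\[
|g(x)-g(y)|^2\le L\,\langle g(x)-g(y),x-y\rangle .
\]

\subsection{Stein variational gradient descent}

Given a kernel $K(x-y)$, SVGD moves a particle at $x$ along the average, over all particles $y$, of $-K(x-y)F(y)+\nabla_y[K(x-y)]$. This vector is $-s(x,y)$, where
\[
s(x,y)=K(x-y)F(y)+(\nabla K)(x-y).
\]
The usual choice is the RBF kernel $K(x)=\exp(-|x|^2/2\eta^2)$.

\subsection{Stochastic particle-optimization sampling}

Let $G_k^{(i)}$ be an estimate of $F(\theta_k^{(i)})$. With step size $h$ and independent standard Gaussian vectors $\xi_k^{(i)}$, SPOS updates particle $i\in\{1,\dots,M\}$ by
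\begin{align}
\theta_{k+1}^{(i)}={}&\theta_k^{(i)}-h\beta^{-1}G_k^{(i)}-\frac hM\sum_{q=1}^M K(\theta_k^{(i)}-\theta_k^{(q)})\,G_k^{(q)}\notag\\
&+\frac hM\sum_{q=1}^M\nabla_y\big[K(\theta_k^{(i)}-y)\big]_{y=\theta_k^{(q)}}+\sqrt{2\beta^{-1}h}\,\xi_k^{(i)} .\label{eq:SPOS}
\end{align}
In \cite{ZZC} the kernel gradient is written $\nabla K(\theta^{(i)}-\theta^{(q)})$. We take it in the second particle, as in SVGD, since this is the sign for which the mean interaction vanishes at $\mu^*$.

\section{Variance Reduction in SPOS}\label{sec:alg}

We recall the algorithms of \cite{ZZC}. Each uses \eqref{eq:SPOS}. At step $k$ it draws a minibatch $I_k$ of $B\le N$ independent uniform indices, shared by all particles.

\subsection{SAGA-POS}
A table is initialized by $g_{0,j}^{(i)}=F_j(\theta_0^{(i)})$, and
\[
G_k^{(i)}=\sum_{j=1}^N g_{k,j}^{(i)}+\frac NB\sum_{j\in I_k}\big(F_j(\theta_k^{(i)})-g_{k,j}^{(i)}\big).
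\]
The entries with $j\in I_k$ are then overwritten by $F_j(\theta_k^{(i)})$.

\subsection{SVRG-POS}
Each particle has an anchor $\tilde\theta^{(i)}$, initially $\theta_0^{(i)}$. With $\tilde G^{(i)}=F(\tilde\theta^{(i)})$,
\[
G_k^{(i)}=\tilde G^{(i)}+\frac NB\sum_{j\in I_k}\big(F_j(\theta_k^{(i)})-F_j(\tilde\theta^{(i)})\big).
\]
The anchors are renewed when $k$ is a positive multiple of the epoch length $\tau$. Option~I draws $l$ uniformly from $\{0,\dots,\tau-1\}$ and resets both $\tilde\theta^{(i)}$ and $\theta_k^{(i)}$ to $\theta_{k-l}^{(i)}$. Option~II sets $\tilde\theta^{(i)}=\theta_k^{(i)}$.

\subsection{SVRG-POS$^+$}
This is Option~II with $\tilde G^{(i)}=\frac Nb\sum_{j\in J}F_j(\tilde\theta^{(i)})$, where $J$ consists of $b\le N$ independent uniform indices drawn at the start of each epoch.

\section{Convergence Analysis}\label{sec:analysis}

The particles start independently from a law $\mu_0$ with finite second moment. As in the proofs of \cite{ZZC}, $\mu_T$ is the common law of the individual particles $\theta_T^{(i)}$. We bound
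\[
\W(\mu_T,\mu^*)=\inf\big\{(\E|X-Y|^2)^{1/2}:\ X\sim\mu_T,\ Y\sim\mu^*\big\}.
\]

\begin{assumption}\label{a1}
The following hold.
\begin{itemize}
\item $U$ is $m_F$-strongly convex, and each $F_j$ is $(L_F/N)$-Lipschitz.
\item $K$ is $L_K$-Lipschitz with $|K|\le H_K\le1$, and $\nabla K$ is $L_{\nabla K}$-Lipschitz with $|\nabla K|\le H_{\nabla K}$.
\item $H_F$ is a number with $H_F\ge 8(\sqrt{dL_F}+H_{\nabla K})$ and $H_FL_K\ge 2L_{\nabla K}$, and $\beta$ is small enough that the constant $C_3$ below is positive.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a2}
$\nabla F$ is $D_F$-Lipschitz in operator norm, where $D_F>0$.
\end{assumption}

\begin{assumption}\label{a3}
$\frac1N\sum_{j}|F_j(\theta)-F(\theta)/N|^2\le d\sigma^2/N^2$ for every $\theta$.
\end{assumption}

\begin{remark}\label{rem:hyp}
i) Assumption~1 of \cite{ZZC} asks for strong convexity and for $|F|\le H_F$. Then $m_F|\theta|\le|F(\theta)-F(0)|\le2H_F$ for all $\theta\in\R^d$, which is impossible. Hence Theorems~1--3 of \cite{ZZC} are true as printed, but empty.

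ii) We replace the requirement $H_F\ge\sup|F|=\infty$ by a finite lower bound on $H_F$. We also drop evenness and strong concavity of $K$; the latter is incompatible with boundedness.

iii) Three conditions that \cite{ZZC} uses tacitly are made explicit. They are $C_3>0$; the normalization $H_K\le1$, which holds for its RBF kernel; and smoothness of each $F_j$, which is hypothesis (A2) of the theorems it imports from \cite{Chat}.

iv) The RBF kernel has $H_K=1$, $L_K=H_{\nabla K}=e^{-1/2}/\eta$ and $L_{\nabla K}=\eta^{-2}$. For every $\eta$, the last two items of Assumption~\ref{a1} thus hold with $H_F=8(\sqrt{dL_F}+H_{\nabla K})$ and all small $\beta$.
\end{remark}

Our bounds involve $\db=d/\beta$ and the constants
\begin{align*}
C_1&=(H_{\nabla K}+H_F)/(\sqrt2\,C_3),\\
C_2&=\sqrt{2(\beta^{-1}L_F+2L_KH_F+H_KL_F+L_{\nabla K})^2+2},\\
C_3&=\beta^{-1}m_F-2L_F-3H_FL_K,\\
C_4&\ge\beta^{-1}D_F,\\
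C_5&=(\beta^{-1}+H_K)\,\sigma .
\end{align*}
Here $C_2$ and $C_3$ are those of \cite{ZZC}. The constant $C_4$ may be any number satisfying the inequality, in particular the one in \cite{ZZC}.

In each theorem below, $\alpha\in(0,\frac12)$ is an explicit constant, given in \eqref{eq:alpha}, that depends on neither $T$ nor $M$. \emph{Each bound also holds in the stronger form in which $M^{1/2-\alpha}$ and $M^\alpha$ are both replaced by $1$.} Theorem~\ref{t1} is the main result.

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1} and \ref{a2}, if $h<\frac{B}{8C_2N}$ and $B\ge9$, then SAGA-POS satisfies
\begin{align*}
\W(\mu_T,\mu^*)\le{}&\frac{C_1}{\sqrt M}+5e^{-C_3hT/4}\,\W(\mu_0,\mu^*)\\
&+\frac{2hC_4\db M^{1/2-\alpha}}{C_3}+\frac{2hC_2^{3/2}\sqrt{\db}}{C_3M^\alpha}+\frac{24hC_2\sqrt{\db N}}{M^\alpha\sqrt{C_3}\,B}.
\end{align*}
\end{theorem}

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1} and \ref{a2} hold. Suppose that each $U_j$ is convex, $h<\frac1{8C_2}$, $B\ge2$ and $4\le hC_3\tau\le8$. Then SVRG-POS with Option~I satisfies, after the reset at any multiple $T$ of $\tau$,
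\begin{align*}
\W(\mu_T,\mu^*)\le{}&\frac{C_1}{\sqrt M}+e^{-C_3hT/56}\sqrt{\frac{C_2}{C_3}}\,\W(\mu_0,\mu^*)\\
&+\frac{2hC_4\db M^{1/2-\alpha}}{C_3}+\frac{2hC_2^{3/2}\sqrt{\db}}{C_3M^\alpha}+\frac{64C_2^{3/2}\sqrt{h\db}}{M^\alpha\sqrt B\,C_3}.
\end{align*}
Suppose instead that $h<\frac{\sqrt B}{4\tau C_2}$, $hC_2\le\frac15$ and $hC_3\tau\le1$. Then Option~II satisfies, for all $T$,
\begin{align*}
\W(\mu_T,\mu^*)\le{}&\frac{C_1}{\sqrt M}+e^{-C_3hT/4}\,\W(\mu_0,\mu^*)\\
&+\frac{\sqrt2hC_4\db M^{1/2-\alpha}}{C_3}+\frac{5hC_2^{3/2}\sqrt{\db}}{C_3M^\alpha}+\frac{9hC_2\tau\sqrt{\db}}{M^\alpha\sqrt{BC_3}}.
\end{align*}
\end{theorem}

\begin{theorem}\label{t3}
Under Assumptions~\ref{a1}--\ref{a3}, if $h\le\frac1{6\tau C_2}$, then SVRG-POS$^+$ satisfies
\begin{align*}
\W(\mu_T,\mu^*)\le{}&\frac{C_1}{\sqrt M}+\Big(1-\frac{hC_3}4\Big)^T\W(\mu_0,\mu^*)+\frac{3C_5\sqrt d}{M^\alpha C_3\sqrt b}+\frac{2hC_4\db M^{1/2-\alpha}}{C_3}\\
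&+\frac{2hC_2^{3/2}\sqrt{\db}}{C_3M^\alpha}+\frac{\min\{4hC_2\sqrt{\tau\db},\ 3C_5\sqrt{hd}\}}{M^\alpha\sqrt{BC_3}}.
\end{align*}
\end{theorem}

We have kept the numerical constants of \cite{ZZC} for ease of comparison. In Theorem~\ref{t1} the proof gives $1$ in place of $5$, and $8/3$ in place of $24$.

\begin{remark}\label{rem:diff}
Apart from Remark~\ref{rem:hyp}, the statements differ from the printed ones as follows. Only i) and ii) concern Theorem~\ref{t1}.

i) \cite{ZZC} has $d$ where we have $\db$. The theorems it imports are normalized for noise $\sqrt2\,\dd W$, whereas the noise here is $\sqrt{2/\beta}\,\dd W$.

ii) The printed denominator of $C_1$ has $\beta^{-1}$ where $C_3$ has $\beta^{-1}m_F$. If that denominator is positive and $m_F\ge1$, our $C_1$ is no larger.

iii) In Theorem~\ref{t2} we add convexity of the $U_j$ for Option~I, and the bounds on $hC_2$ and $hC_3\tau$ for Option~II. Our range of $\tau$ in Option~I contains the printed value.

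iv) The printed $C_5$ is $2(\beta^{-1}+H_K^2)\sigma^2$, a variance in a place where \cite{ZXG} has a standard deviation. Ours is no larger when $\sigma\ge1$; for $\sigma<1$ we do not claim the printed value. Our step-size condition in Theorem~\ref{t3} is weaker than the printed one.

Appendix~\ref{app:ex} shows that, under Assumption~\ref{a1}, the bounds fail if any change in i)--iii) is omitted.
\end{remark}

\begin{remark}
The factor $M^{-\alpha}$ does not mean that more particles remove the discretization error. It is paid for by the growing term $M^{1/2-\alpha}$. In the first example of Appendix~\ref{app:ex}, the error at a fixed step size stays bounded away from zero as $M\to\infty$.
\end{remark}

\section{Conclusion}

When the Langevin drift dominates the interaction, variance-reduced SPOS can be analyzed by comparison with independent stationary diffusions. Stein's identity controls the interaction, and the ages of the stored gradients control the minibatch noise. It would be interesting to remove the condition $C_3>0$, as \cite{BK} does in continuous time, and to remove Assumption~\ref{a2}, as \cite{PW} does for the Langevin algorithm with exact gradients.

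\appendix

\section{Notation and the coupling}

Put $\gamma=\beta^{-1}$, $\Lambda=(\gamma+H_K)L_F$ and $\rho=1-hC_3/2$. Then
\[
0<C_3\le\gamma m_F\le\Lambda\le C_2/\sqrt2,\qquad \gamma>2 .
\]
Each step-size hypothesis in Section~\ref{sec:analysis} implies $h\Lambda\le1/6$, which we assume throughout the proofs.

For a configuration $x\in(\R^d)^M$ we use the averaged norm $|x|^2=\frac1M\sum_i|x^{(i)}|^2$ and its inner product. For a random vector or configuration, $\|Z\|=(\E|Z|^2)^{1/2}$. The maps $F$ and $F_j$ act on configurations particle by particle.

Let $\Kb(x)$ be the $M\times M$ matrix with entries $K(x^{(i)}-x^{(q)})/M$. Its operator norm is at most its Frobenius norm, hence at most $H_K$. Define
\[
R(x)^{(i)}=\frac1M\sum_q(\nabla K)(x^{(i)}-x^{(q)}),\qquad S(x)=\Kb(x)F(x)+R(x),
\]
so that $S(x)^{(i)}=\frac1M\sum_q s(x^{(i)},x^{(q)})$.

Let $X_k=(\theta_k^{(i)})_i$, and let $\E_k$ be expectation given everything drawn before $I_k$ and $\xi_k$. The update \eqref{eq:SPOS} reads
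\begin{equation}\label{eq:X}
X_{k+1}=X_k-h\big(\gamma F(X_k)+S_k+n_k\big)+\sqrt{2\gamma h}\,\xi_k,
\end{equation}
where
\[
n_k=(\gamma+\Kb(X_k))(G_k-\E_kG_k),\qquad S_k=S(X_k)+(\gamma+\Kb(X_k))(\E_kG_k-F(X_k)).
\]
The estimators of SAGA-POS and SVRG-POS are unbiased, so for them $S_k=S(X_k)$. All iterates are square integrable, because the drift grows at most linearly.

We use a synchronous coupling with stationary diffusions, as \cite{DM,DK} do for the Langevin algorithm. Draw the pairs $(\theta_0^{(i)},Y_0^{(i)})$ independently from an optimal coupling of $\mu_0$ and $\mu^*$. Let the $Y^{(i)}$ solve \eqref{eq:LD} with independent Brownian motions, and run the algorithm with $\sqrt h\,\xi_k=W_{(k+1)h}-W_{kh}$. Then $Y_t\sim(\mu^*)^{\otimes M}$ for all $t$, and $Y$ is independent of the minibatches. With
\[
e_k=X_k-Y_{kh},\qquad u_k=\|e_k\|,\qquad \Delta_k=(e_k-e_{k+1})/h,
\]
we have $u_0=\W(\mu_0,\mu^*)$ and $\W(\mu_T,\mu^*)\le u_T$. It remains to bound $u_T$.

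\section{Proof of the theorems in Section~\ref{sec:analysis}}

\subsection{The three sources of error}

We begin with the interaction. The orthogonality argument in the next proof is the classical one of \cite{Szn}.

\begin{lemma}\label{l:int}
$\|S(X_k)\|\le\frac12(\gamma m_F-C_3)\,u_k+H_F/(5\sqrt M)$.
\end{lemma}

\begin{proof}
Integration by parts gives $\int\phi\cdot F\,\dd\mu^*=\int\operatorname{div}\phi\,\dd\mu^*$ whenever $\phi$ and $\nabla\phi$ grow polynomially. Take for $\phi$ the fields $F$, $|F|^2F$, and $K(x-\cdot)$ times a constant vector. This gives
\begin{equation}\label{eq:stein}
\int|F|^2\dd\mu^*\le dL_F,\qquad \int|F|^4\dd\mu^*\le d(d+2)L_F^2,\qquad \int s(x,y)\,\mu^*(\dd y)=0 .
\end{equation}
Write $Y=Y_{kh}$ and fix $i$. For $q\ne i$, the vector $s(Y^{(i)},Y^{(q)})$ has mean zero given all particles other than $Y^{(q)}$. Hence the $M$ summands of $S(Y)^{(i)}$ are orthogonal in $L^2$. Each vector $s(Y^{(i)},Y^{(q)})$ has norm at most $\sqrt{dL_F}+H_{\nabla K}\le H_F/8$. Thus $\|S(Y)\|\le H_F/(8\sqrt M)$.

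For configurations $x,y$ and $e=x-y$, we have $M^{-2}\sum_{i,q}|e^{(i)}-e^{(q)}|^2\le2|e|^2$. Therefore $|R(x)-R(y)|\le\sqrt2L_{\nabla K}|e|$, and $\Kb(x)-\Kb(y)$ has norm at most $\min\{\sqrt2L_K|e|,2\}$. In the identity
\[
S(x)-S(y)=\Kb(x)\big(F(x)-F(y)\big)+\big(\Kb(x)-\Kb(y)\big)F(y)+R(x)-R(y),
\]
bound $|F(y)|$ by $H_F/2+(|F(y)|-H_F/2)_+$. Since $2L_{\nabla K}\le H_FL_K$, we obtain
\[
|S(x)-S(y)|\le(L_F+\sqrt2H_FL_K)|e|+2\big(|F(y)|-H_F/2\big)_+ .
\]
The coefficient of $|e|$ is at most $L_F+\frac32H_FL_K=\frac12(\gamma m_F-C_3)$.

Finally, $Z=|F(Y)|^2$ is an average of $M$ independent variables, and $\E Z\le H_F^2/4$. So $(\sqrt Z-H_F/2)_+\le|Z-\E Z|/H_F$. By \eqref{eq:stein}, this has $L^2$ norm at most $\sqrt3\,dL_F/(H_F\sqrt M)\le\sqrt3H_F/(64\sqrt M)$. The lemma follows from $\frac18+\frac{\sqrt3}{32}<\frac15$.
\end{proof}

For SVRG-POS$^+$, the bias $\E_kG_k-F(X_k)=\tilde G-F(\tilde\theta)$ has norm at most $\sigma\sqrt{d/b}$ by Assumption~\ref{a3}. Hence, for all three algorithms,
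\begin{equation}\label{eq:S}
\|S_k\|\le\tfrac12(\gamma m_F-C_3)u_k+\varepsilon,\qquad
\varepsilon=\frac{H_F}{5\sqrt M}+\begin{cases}C_5\sqrt{d/b}&\text{for SVRG-POS}^+,\\0&\text{otherwise.}\end{cases}
\end{equation}

The second source of error is the time discretization,
\[
\delta_k=\frac\gamma h\int_{kh}^{(k+1)h}\big(F(Y_t)-F(Y_{kh})\big)\,\dd t .
\]
As in \cite{DM,DK}, its conditional mean is of smaller order than its norm. The time reversal below is the device of Lyons and Zheng \cite{LZ}.

\begin{lemma}\label{l:diff}
We have $\|Y_t-Y_s\|^2\le2\db\,|t-s|$, and
\[
\|\delta_k\|\le\delta':=\Lambda\sqrt{\db h},\qquad \|\E_k\delta_k\|\le\delta'':=\tfrac h2\big(C_4\db+\Lambda^{3/2}\sqrt{\db}\big).
\]
\end{lemma}

\begin{proof}
Let $s<t$ and $V=\gamma\int_s^tF(Y_r)\,\dd r$. By \eqref{eq:LD}, $\|V+(Y_t-Y_s)\|^2=2\db(t-s)$. Reversing time on $[s,t]$ fixes $V$ and changes the sign of $Y_t-Y_s$, so $V-(Y_t-Y_s)$ has the same norm. The triangle inequality gives the first claim. The second follows by integration, since $\gamma F$ is $\Lambda$-Lipschitz.

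By It\^o's formula, the drift of $F(Y^{(i)}_t)$ is $\gamma\big(\sum_{a=1}^d\partial_a^2F-(\nabla F)F\big)(Y^{(i)}_t)$. By \eqref{eq:stein}, its $L^2$ norm is at most $\gamma(dD_F+L_F\sqrt{dL_F})$. Integrating twice in time gives
\[
\|\E_k\delta_k\|\le\tfrac h2\gamma^2\big(dD_F+L_F^{3/2}\sqrt d\big)\le\delta''.
\]
If $F$ is not $C^2$, apply It\^o's formula along the same process $Y$ to mollifications of $F$. These satisfy the same derivative bounds and converge uniformly to $F$.
\end{proof}

The third source is the minibatch noise. Let $a_{k,j}$ be the age of the $j$th reference gradient at step $k$, so that this gradient equals $F_j(X_{k-a_{k,j}})$. The $B$ indices in $I_k$ are independent, and a variance is at most a second moment, so
\begin{equation}\label{eq:var}
\|n_k\|^2\le(\gamma+H_K)^2\,\frac NB\sum_{j=1}^N\big\|F_j(X_k)-F_j(X_{k-a_{k,j}})\big\|^2 .
\end{equation}
The use of the geometric law of the SAGA ages goes back to \cite{Dubey}.

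\begin{lemma}\label{l:age}
For SAGA-POS let $p_r=(1-1/N)^{B(r-1)}$. For Option~II and SVRG-POS$^+$ let $p_r=\mathbf 1(r<\tau)$. With $A=\sum_{r\ge1}p_r$,
\[
\|n_k\|\le C_2\sqrt{\frac{\db hA}{B}}+\frac{h\Lambda}{\sqrt B}\sum_{r=1}^k\sqrt{p_r}\,\|\Delta_{k-r}\| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:var}, $\|n_k\|\le\Lambda B^{-1/2}\max_j\|X_k-X_{k-a_{k,j}}\|$. For $a=a_{k,j}$,
\[
X_k-X_{k-a}=\big(Y_{kh}-Y_{(k-a)h}\big)-h\sum_{r=1}^k\mathbf 1(a\ge r)\,\Delta_{k-r}.
\]
The event $\{a\ge r\}$ has probability at most $p_r$ and is independent of $\Delta_{k-r}$. Indeed, for SAGA-POS it says that $j$ is absent from $I_{k-r+1},\dots,I_{k-1}$, and $\Delta_{k-r}$ does not involve these minibatches. In the other cases $a=k\bmod\tau$ is deterministic. So the $r$th summand has norm at most $\sqrt{p_r}\|\Delta_{k-r}\|$. Since $a$ is independent of $Y$, Lemma~\ref{l:diff} gives $\|Y_{kh}-Y_{(k-a)h}\|^2\le2\db h\,\E a\le2\db hA$. Now use $\sqrt2\Lambda\le C_2$.
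\end{proof}

\subsection{The energy inequality}

Subtracting \eqref{eq:LD} from \eqref{eq:X} gives
\[
\Delta_k=f_k+S_k-\delta_k+n_k,\qquad f_k=\gamma\big(F(X_k)-F(Y_{kh})\big).
\]
Set
\[
c_k=\E\langle e_k,f_k\rangle,\qquad P=(\varepsilon+\delta'')/C_3,\qquad Q=(\varepsilon+\delta')\sqrt{h/C_3}.
\]
Strong convexity, smoothness and cocoercivity give
\begin{equation}\label{eq:c}
\gamma m_Fu_k^2\le c_k\le\Lambda u_k^2,\qquad \|f_k\|^2\le\Lambda c_k .
\end{equation}

\begin{lemma}\label{l:step}
For every $k$,
\begin{align}
u_{k+1}^2&\le\rho u_k^2+h\big(h\|\Delta_k\|^2-c_k+2C_3P^2\big),\label{eq:E1}\\
h\|\Delta_k\|^2&\le\tfrac92h\Lambda\,c_k+2C_3Q^2+h\|n_k\|^2.\label{eq:E2}
\end{align}
\end{lemma}

\begin{proof}
The noise $n_k$ has mean zero given the past and the Brownian paths. It is therefore orthogonal to $e_k$, $f_k$, $S_k$ and $\delta_k$. By \eqref{eq:S}, Lemma~\ref{l:diff} and \eqref{eq:c},
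\begin{align*}
-2\E\langle e_k,\Delta_k\rangle&\le-2c_k+(\gamma m_F-C_3)u_k^2+2C_3Pu_k\\
&\le-c_k-\tfrac12C_3u_k^2+2C_3P^2 .
\end{align*}
Expanding $u_{k+1}^2=\|e_k-h\Delta_k\|^2$ gives \eqref{eq:E1}. Next, $\gamma m_Fu_k\le\sqrt{\Lambda c_k}$ by \eqref{eq:c}, so
\[
\|f_k+S_k-\delta_k\|\le\tfrac32\sqrt{\Lambda c_k}+\varepsilon+\delta' .
\]
Squaring and adding $\|n_k\|^2$ gives \eqref{eq:E2}.
\end{proof}

The part of the error common to all the algorithms is
\begin{equation}\label{eq:floor}
\mathcal E:=\sqrt{6(P^2+Q^2)}\le\frac{3\varepsilon}{C_3}+\frac{\sqrt2\,hC_4\db}{C_3}+\frac{2hC_2^{3/2}\sqrt{\db}}{C_3}.
\end{equation}
To see this, note that $hC_3\le\frac16$ and $C_3\le\Lambda$ give, coordinatewise,
\[
C_3\,(P,Q)\le\varepsilon\,\big(1,6^{-1/2}\big)+hC_4\db\,\big(\tfrac12,0\big)+h\Lambda^{3/2}\sqrt{\db}\,\big(\tfrac12,1\big).
\]
Then apply the triangle inequality in $\R^2$, together with $\sqrt{15/2}\,\Lambda^{3/2}\le2C_2^{3/2}$.

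We now sum over time. The absorption step is a small-gain argument in the sense of \cite{Zames}.

\begin{proposition}\label{p:sum}
Suppose that $\|n_k\|\le v+\sum_{r=1}^kw_r\|\Delta_{k-r}\|$ for all $k$, where $v,w_r\ge0$ and $\omega:=\sum_{r\ge1}w_r\rho^{-r/2}\le\frac14$. Then
\[
u_T\le\rho^{T/2}u_0+\mathcal E+\frac{v}{1-\omega}\sqrt{\frac{2h}{C_3}} .
\]
\end{proposition}

\begin{proof}
Give each $k<T$ the weight $(1-\rho)\rho^{T-1-k}$; the weights sum to at most $1$. Let $\mathsf n^2$, $\mathsf D^2$ and $\mathsf c$ be the weighted sums of $\|n_k\|^2$, $\|\Delta_k\|^2$ and $c_k$. Delaying a sequence by $r$ steps, with zeros inserted at the start, multiplies its weighted $\ell^2$ norm by at most $\rho^{-r/2}$. Hence $\mathsf n\le v+\omega\mathsf D$, and by Cauchy--Schwarz $\mathsf n^2\le v^2/(1-\omega)+\omega\mathsf D^2$. Since $\frac92h\Lambda\le\frac34\le1-\omega$, the weighted sum of \eqref{eq:E2} gives
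\[
h\mathsf D^2\le\mathsf c+\tfrac83C_3Q^2+\frac{hv^2}{(1-\omega)^2}.
\]
Iterating \eqref{eq:E1} and using $h/(1-\rho)=2/C_3$, we conclude that
\[
u_T^2\le\rho^Tu_0^2+\frac2{C_3}\big(h\mathsf D^2-\mathsf c+2C_3P^2\big)\le\rho^Tu_0^2+\mathcal E^2+\frac{2hv^2}{C_3(1-\omega)^2}.\qedhere
\]
\end{proof}

Combining this with Lemma~\ref{l:age}, we have
\begin{equation}\label{eq:master}
u_T\le\rho^{T/2}u_0+\mathcal E+\frac43\,hC_2\sqrt{\frac{2\db A}{BC_3}}
\qquad\text{if}\qquad
\omega=\frac{h\Lambda}{\sqrt B}\sum_{r\ge1}\sqrt{p_r\rho^{-r}}\le\frac14 .
\end{equation}

\subsection{The three algorithms}

It suffices to prove each bound with $M^{1/2-\alpha}$ and $M^\alpha$ replaced by $1$. Indeed, write the terms containing $\alpha$ as $xM^{1/2-\alpha}+yM^{-\alpha}$, where $x,y>0$ do not depend on $T$ or $M$. Since $M^t\ge1+t\log M$,
\begin{equation}\label{eq:alpha}
xM^{1/2-\alpha}+yM^{-\alpha}\ge x+y\qquad\text{for}\qquad\alpha=\frac{x}{2(x+y)} .
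\end{equation}
Moreover, $\sqrt\rho\le1-hC_3/4\le e^{-hC_3/4}$. Also $3\varepsilon/C_3\le C_1/\sqrt M$, with the additional term $3C_5\sqrt d/(C_3\sqrt b)$ for SVRG-POS$^+$. In view of \eqref{eq:floor}, whenever \eqref{eq:master} applies, only its last term remains to be compared with the theorem.

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $z=(1-1/N)^B$. Then $z\le e^{-B/N}\le1-\frac B{2N}$, so $A\le2N/B$. Since $h\Lambda\le\frac B{8N}$, we have $\rho\ge1-\frac B{16N}$, and
\[
\omega=\frac{h\Lambda}{\sqrt B\,(\sqrt\rho-\sqrt z)}\le\frac{2h\Lambda}{\sqrt B\,(\rho-z)}\le\frac4{7\sqrt B}<\frac14 .
\]
So \eqref{eq:master} applies, and its last term is at most $\frac83hC_2\sqrt{\db N}/(\sqrt{C_3}B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
\emph{Option~II.} Here $A\le\tau$ and $\rho^\tau\ge1-hC_3\tau/2\ge\frac12$, so $\omega\le\sqrt2h\Lambda\tau/\sqrt B\le\frac14$. The last term of \eqref{eq:master} is at most $2hC_2\sqrt{\tau\db/(BC_3)}$.

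\emph{Option~I.} We replace Proposition~\ref{p:sum} by the usual sum over an epoch \cite{SVRG,Chat}. At each reset, move $Y$ back by the same $l$ steps as $X$ and continue with fresh Brownian motions. Since $l$ is independent of everything else, $Y$ keeps the law $(\mu^*)^{\otimes M}$, and Lemma~\ref{l:step} holds within each epoch.

Number the steps of an epoch from $0$, so that the anchor is $X_0$. Cocoercivity of the $F_j$ gives $N\sum_j\|F_j(X_k)-F_j(Y_{kh})\|^2\le L_Fc_k/\gamma$. Insert $F_j(Y_{kh})$ and $F_j(Y_0)$ in \eqref{eq:var}, and use Lemma~\ref{l:diff} and $\gamma+H_K\le\frac32\gamma$. For $k\le\tau$ this yields
\[
\|n_k\|^2\le\frac{9\Lambda}{2B}(c_k+c_0)+\frac{3C_2^2\db h\tau}B .
\]
Put $\varphi_k=c_k+\frac54C_3u_k^2$ and $\Gamma=\frac13C_3\mathcal E^2+24hC_2^2\db/(BC_3)$. We have $\frac92h\Lambda\le\frac9{16\sqrt2}<\frac25$, $B\ge2$ and $h\tau\le8/C_3$. Lemma~\ref{l:step} therefore gives
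\[
u_{k+1}^2\le u_k^2-\tfrac25h\varphi_k+\tfrac15hc_0+h\Gamma .
\]
Sum over $k=0,\dots,\tau$, where the last step is an auxiliary one taken with the old anchor. Using $c_0\le\varphi_0$, $h\tau\ge4/C_3$ and $\tau\ge5$, we get
\[
\frac1\tau\sum_{k=1}^\tau\varphi_k\le\frac{5u_0^2}{2h\tau}+\frac{c_0}2+3\Gamma\le\frac{\varphi_0}2+3\Gamma .
\]
The left side is the value of $\varphi$ after the reset. Returning to the original numbering, $\varphi_T\le2^{-T/\tau}\varphi_0+6\Gamma$. By \eqref{eq:c}, $\frac94C_3u_k^2\le\varphi_k\le\frac94\Lambda u_k^2$. Hence
\[
u_T\le2^{-T/(2\tau)}\sqrt{\Lambda/C_3}\;u_0+\mathcal E+\frac{8C_2\sqrt{h\db}}{\sqrt B\,C_3}.
\]
This implies the claim, because $1/\tau\ge hC_3/8$ and $C_2\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
The condition $h\tau C_2\le\frac16$ implies all three conditions for Option~II. So \eqref{eq:master} holds with last term at most $2hC_2\sqrt{\tau\db/(BC_3)}$. Alternatively, Assumption~\ref{a3}, applied at $X_k$ and at the anchor, gives $\|n_k\|\le2C_5\sqrt{d/B}$. Proposition~\ref{p:sum} with $\omega=0$ then gives the last term $2\sqrt2\,C_5\sqrt{hd/(BC_3)}$. Take the smaller of the two.
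\end{proof}

\section{Extra theoretical discussion: why the corrections are needed}\label{app:ex}

The following examples, all with $d=1$, justify Remark~\ref{rem:diff}. They play no part in the proofs.

\paragraph{The factor $\beta^{-1}$ in $\db$.}
Run SAGA-POS with $K\equiv1$ (infinite bandwidth), $F_j(x)=x/N$, $N=B=9$, $H_F=8$ and $\mu_0=\mu^*$. Subtracting the mean of the particles removes the interaction. By orthogonality of the noise terms, the centered configuration $Z_k$ satisfies
\[
\|Z_{k+1}\|^2\ge(1-\gamma h)^2\|Z_k\|^2+2\gamma h(1-1/M).
\]
Take $h=1/(12\gamma)$, which is admissible for large $\gamma$. Since $\W(\mu_T,\mu^*)\ge\|X_T\|-1\ge\|Z_T\|-1$,
\[
\liminf_{T\to\infty}\W(\mu_T,\mu^*)\ge\sqrt{\tfrac{24}{23}\big(1-\tfrac1M\big)}-1>\tfrac1{100}\qquad\text{for all }M\ge100 .
\]
With $d$ in place of $\db$, the bound of Theorem~\ref{t1} would be $O(\gamma^{-1/2})$ at fixed $M$, uniformly in $\alpha\ge0$. This is a contradiction for large $\gamma$.

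\paragraph{The factor $m_F$ in $C_1$.}
Take $M=1$, $K\equiv1$, $\gamma=4$, $F_j(x)=mx/N$ and $H_F=8\sqrt m$. The chain coincides with SAGA-POS for the kernel $K\equiv0$ and the potential $5U/4$. For that kernel $\mu_T$ does not depend on $M$. So the stronger form of Theorem~\ref{t1}, with $M\to\infty$, shows that $\mu_T$ approaches $\mathcal N(0,\frac4{5m})$ as $T\to\infty$ and then $h\to0$. This law is at distance $(1-\sqrt{4/5})/\sqrt m$ from $\mu^*$. The printed $C_1$, however, is $O(\sqrt m)$ as $m\to0$.

\paragraph{The side conditions in Theorem~\ref{t2}.}
Take $M=1$, $K\equiv0$, $N$ even, and $F_j(x)=(m\pm s)x/N$ with each sign used equally often. Then $L_F=m+s$, and we take $H_F=8\sqrt{L_F}$. During the first epoch,
\[
X_{k+1}=(1-\gamma hm)X_k-\gamma h\zeta_k(X_k-X_0)+\sqrt{2\gamma h}\,\xi_k,
\]
where the $\zeta_k$ are independent and centered, with variance $s^2/B$.
\begin{itemize}
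\item \emph{Option~I without convex $U_j$.} Let $s=1-m$, $\gamma=4/m$, $\gamma h=1/20$, $B=2$ and $X_0=0$. As $m\to0$, each step multiplies $\E X_k^2$ by a factor tending to $1+1/800$ and adds $1/10$, while $160/m\le\tau\le320/m$. The error after one epoch is thus exponential in $1/m$, and the bound is polynomial.
\item \emph{Option~II without a bound on $hC_2$.} Let $m=h=\tau=1$, $s=0$ and $\gamma=5/2$. The other two conditions hold for large $B$, but the chain diverges.
\item \emph{Option~II without a bound on $hC_3\tau$.} Let $m=s=1$, $\gamma=5$, $h=1/100$, $B=\tau^2$ and $X_0=x$. The other two conditions hold. The minibatch noise of the last step gives $\|X_\tau\|\ge(1-0.95^{\tau-1})|x|/(20\tau)$. The bound at $T=\tau$ is $e^{-\tau/400}|x|+O(1)$ as $|x|\to\infty$, which is smaller when $\tau$ is large.
\end{itemize}

\end{document}
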